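\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mass}{mass}
\DeclareMathOperator{\err}{err}

\title{\bfseries The cost of splitting a monotone operator}
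\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A splitting method replaces a monotone inclusion by a larger one in which simple operators are coupled linearly. Its convergence estimates depend on the distance from the starting point to the solutions of the larger problem. We bound this distance from below for all such reformulations at once. For every $\varepsilon<1/2$, there is a polytope in $\RR^n$ whose projector cannot be reproduced within $\varepsilon$ on the unit ball by monotone blocks of dimension $k\leq cn$ unless the squared distance reaches $e^{cn/k}$. The blocks are arbitrary, their number may be infinite, and linear operations are free. The same bound holds for the number of Douglas--Rachford iterations, and for the depth of nonexpansive networks of any width. The threshold $1/2$ is sharp, and so is the order of the exponent for fixed $k$. At bounded cost, an error below $1/2$ can be guaranteed exactly when $k$ is proportional to $n$. In $\ell^2$, we obtain a maximally monotone operator that has no splitting into blocks of bounded dimension. An explicit bound is given for the semidefinite cone.
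\end{abstract}

\tableofcontents

\section{Introduction}

Let $\HH$ be a real Hilbert space. We study the following family of inclusions.

\begin{problem}\label{prob:1}
Let $M\colon\HH\to2^{\HH}$ be maximally monotone. Given $z$ in the closed unit ball of $\HH$, find $x\in\HH$ such that $z\in x+Mx$, that is, evaluate the resolvent $J_Mz$.
\end{problem}

Combettes \cite{Comb24} has organized the theory of splitting methods around two steps. The problem is first \emph{embedded} in a larger space, where it involves simple operators coupled linearly. The embedded problem is then solved by projections onto half-spaces. Product spaces \cite{Spin83}, Kuhn--Tucker operators \cite{Bric11}, and saddle operators \cite{Bui22} provide embeddings of increasing generality. The second step is insensitive to the dimension of the new space: its basic estimates \cite[Theorems~4.2 and~4.7]{Comb24} involve only the squared distance from the starting point to the embedded solution set.

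This raises a question about the first step. If as many auxiliary variables as we wish are allowed, can every monotone operator be broken into small pieces while this distance remains moderate? To make the question precise, we use one embedding for all the points $z$ of Problem~\ref{prob:1}, so that the solution cannot be written into it in advance.

\begin{definition}\label{d:1}
Let $k\geq1$. A \emph{$k$-block embedding} $E$ on $\HH$ consists of the following.
\begin{enumerate}
\item A finite or infinite family $(\GG_i)_{i\in I}$ of Euclidean spaces of dimension at most $k$, with Hilbert direct sum $\GG$.
\item Maximally monotone operators $B_i\colon\GG_i\to2^{\GG_i}$ such that the operator $B\colon\GG\to2^{\GG}\colon y\mapsto\GG\cap\prod_{i\in I}B_iy_i$ has a nonempty graph.
\item A maximally monotone operator $A$ on $\HH\oplus\GG$ whose graph is affine.
\end{enumerate}
It is required that, for every $z\in\HH$, the system
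\begin{equation}\label{e:kt}
y^*\in By,\qquad(z-x,-y^*)\in A(x,y)
\end{equation}
have a solution $(x,y,y^*)$. The component $x$ is then unique (Section~\ref{s:refl}) and it is denoted by $J_Ez$. Let $V(z)$ be the set of the corresponding vectors $y+y^*$. The \emph{error} of $E$ relative to $M$ and the \emph{spread} of $E$ are
\[
\err(E,M)=\sup_{\|z\|\leq1}\|J_Ez-J_Mz\|
\quad\text{and}\quad
w(E)=\inf_{v_0\in\GG}\;\sup_{\|z\|\leq1}d_{V(z)}^2(v_0).
\]
\end{definition}

From any fixed starting point, the squared distance to the solutions of \eqref{e:kt} is at least $w(E)/2$ in the worst case over $z$. The definition covers all formulas built from small blocks by sums, inverses, and linear compositions (Example~\ref{ex:formula}). Note also that $z\mapsto J_M0+z/2$ is within $1/2$ of $J_M$ on the unit ball. The error $1/2$ is thus always available with no block at all.

We answer the above question in the negative, in a strong form.
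\begin{itemize}
\item For every $\varepsilon<1/2$, there is a polytope in $\RR^n$ such that every $k$-block embedding of its normal cone operator with error $\varepsilon$ and $k\leq cn$ has spread at least $e^{cn/k}$. The Douglas--Rachford algorithm needs as many iterations, whichever embedding it is run on (Theorem~\ref{t:main}). A polynomial cost therefore requires a block of dimension at least of order $n/\log n$.
\item For fixed $k$, the worst-case spread is $e^{\Theta(n)}$. A bounded spread can guarantee an error bounded away from $1/2$ if and only if $k$ is at least proportional to $n$ (Corollary~\ref{c:sharp}).
\item In $\ell^2$, some normal cone operator has no exact $k$-block embedding for any $k$ (Theorem~\ref{t:inf}).
\item The obstruction also affects resolvents that are easy to compute. For the cone of positive semidefinite $n\times n$ matrices, the error $1/n$ forces a spread of at least $(16/n)\exp(\sqrt{n/k}/38)$ when $k\leq n/1444$ (Theorem~\ref{t:psd}).
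\end{itemize}

The impossibility results of Ryu \cite{Ryu20} and of Malitsky and Tam \cite{Mali23} count the variables that a method must store for a \emph{given} decomposition. Oracle bounds such as those of \cite{Ouya21} also keep the formulation fixed. The theory of extended formulations \cite{Gouv13,Yann91} does range over reformulations, but it bounds their \emph{size}; see \cite{Roth13} for a counting argument and \cite{Fawz21,Song21} for the semidefinite cone. Size bounds leave open the possibility of a large embedding which is solved in a few parallel iterations.

The approximation of resolvents by nonexpansive networks was studied in \cite{Pesq21}. The density of layerwise nonexpansive networks is established in \cite{Gouj26,Mura26}, and depth bounds for real-valued networks with standard activation functions are given in \cite{Dept26}. We know of no earlier lower bound that allows arbitrary multidimensional blocks, in unlimited number, coupled implicitly.

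Our proof constructs a quadratic form on a random subset of the cube. Up to an exponentially small defect, this form decreases under all nonexpansive maps of $\RR^k$, as a Dirichlet form would \cite{Beur58}. Nevertheless, it increases by almost $1$ under the reflection with respect to a polytope. The use of such a form as a measure of progress parallels the negative-weight adversary method \cite{Hoye07}, and its low-degree truncation is in the spirit of the pseudo-densities of \cite{Lee15}.

Section~\ref{s:2} reduces embeddings and algorithms to decompositions of a kernel. Upper bounds are proved in Section~\ref{s:3}. The quadratic form is built in Section~\ref{s:4} and applied in Section~\ref{s:5}. Section~\ref{s:6} treats the semidefinite cone, and Section~\ref{s:7} discusses variants and what remains open.

\section{Block embeddings}\label{s:2}

\subsection{Notation and background}

We write $R_M=2J_M-\Id$. If $C$ is a nonempty closed convex set, $N_C$ is its normal cone operator and $R_C=2\proj_C-\Id$. By Minty's theorem \cite[Chapter~23]{Baus17}, $M\mapsto R_M$ is a bijection from the maximally monotone operators onto the nonexpansive self-maps of the space, and
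\begin{equation}\label{e:minty}
x^*\in Mx\quad\Leftrightarrow\quad R_M(x+x^*)=x-x^*.
\end{equation}
A ball of radius $a$ in $\RR^r$ contains a $\delta$-net with at most $(1+2a/\delta)^r$ points. Hoeffding's inequality \cite{Hoef63} states that the mean of $N$ independent random variables with values in an interval of length $b$ exceeds its expectation by $s$ with probability at most $\exp(-2Ns^2/b^2)$.

The cube $\Omega=\{-1,1\}^n$ carries the uniform probability $\sigma$ and the orthonormal basis $\chi_S\colon\omega\mapsto\prod_{j\in S}\omega_j$, where $S\subset\{1,\ldots,n\}$. Let $a=\sum_Sa_S\chi_S$ be a real function on $\Omega$. We use two forms of hypercontractivity \cite[Chapter~9]{Odon14}:
\begin{align}
&\|a\|_4^4\leq9^D\|a\|_2^4\quad\text{if $a$ has degree at most $D$},\label{e:bonami}\\
&\textstyle\sum_S(s-1)^{|S|}a_S^2\leq\|a\|_s^2\quad\text{if }1<s\leq2.\label{e:hyper}
\end{align}

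\subsection{Reflected form and examples}\label{s:refl}

Let $E$ be a $k$-block embedding. Set $U=R_A$ and $R\colon v\mapsto(R_{B_i}v_i)_{i\in I}$. Since $B$ has a nonempty graph and each $R_{B_i}$ is nonexpansive, $R$ maps $\GG$ to $\GG$ and $R=R_B$. We call a self-map of $\GG$ which acts nonexpansively on each $\GG_i$ separately a \emph{$k$-block map}. By \eqref{e:minty}, the substitution $v=y+y^*$ turns \eqref{e:kt} into
\begin{equation}\label{e:refl}
U(z,Rv)=(2x-z,v).
\end{equation}
Since $U$ and $R$ are nonexpansive, comparing two solutions shows that $2x-z$ is a nonexpansive function of $z$. We denote it by $T_E=2J_E-\Id$. Conversely, an affine nonexpansive map $U$ and a $k$-block map $R$ define an embedding as soon as \eqref{e:refl} is solvable for every $z$.

\begin{example}\label{ex:formula}
Suppose that $M$ is maximally monotone and is given by a finite formula. Its ingredients are affine monotone operators and maximally monotone operators $B_i$ on spaces of dimension at most $k$. They are combined by sums, Cartesian products, inverses, and compositions $L^*\circ{}\cdot{}\circ L$, where $L$ is linear and bounded. This includes the models \cite[(1.4) and Problem~10.1]{Comb24} when their nonlinear terms act in dimension at most $k$. Then $M$ has a $k$-block embedding with error $0$.

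Indeed, attach a pair $(y_i,y_i^*)$ to each occurrence of a block. Apart from $y^*\in By$, the relation $x^*\in Mx$ consists of affine constraints. By induction on the formula, any two solutions of these constraints satisfy $\scal{x-\bar x}{x^*-\bar x^*}\geq\scal{y-\bar y}{y^*-\bar y^*}$. Hence $(x+x^*,y-y^*)\mapsto(x-x^*,y+y^*)$ is an affine nonexpansive map on an affine subspace. To obtain $U$, extend it to the closure of that subspace and compose it with the projector onto the closure.
\end{example}

\begin{example}\label{ex:net}
A \emph{$k$-block network of depth $L$} is a map
\[
T=U_L\circ R_L\circ U_{L-1}\circ\cdots\circ R_1\circ U_0\colon\HH\to\HH,
\]
where the $U_j$ are affine and nonexpansive and the $R_j$ are $k$-block maps on spaces of any dimension. Set $R=R_1\times\cdots\times R_L$ and
\[
U(z,u_1,\ldots,u_L)=(U_Lu_L,U_0z,U_1u_1,\ldots,U_{L-1}u_{L-1}).
\]
This defines an embedding with $T_E=T$. Each of the $L$ components of $v$ in \eqref{e:refl} is a nonexpansive function of $z$, so that $w(E)\leq L$.
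\end{example}

\subsection{Decompositions of the monotonicity kernel}

Let $X$ be a finite set with its uniform probability, and let $f$ map $X$ to a Hilbert space. We write $\|f\|^2=\EE_p\|f(p)\|^2$ and $f^\circ=f-\EE f$, and we set
\[
[f](p,q)=\|f(p)-f(q)\|^2,\qquad\Var f=\|f^\circ\|^2=\tfrac12\EE_{p,q}[f](p,q).
\]
A finite nonnegative combination of kernels of the form $[f]$ is again of this form. A \emph{$k$-pair} is a pair of maps $f,g\colon X\to\RR^k$ such that $[g]\leq[f]$. The following notion is an analogue, for monotone operators, of the slack factorizations of \cite{Gouv13,Yann91}.

\begin{definition}
Let $K\colon X\times X\to\RR$. Then $\mass_k(K)\in[0,+\infty]$ is the infimum of $\sum_i\Var f_i$ over all decompositions
\begin{equation}\label{e:dec}
K=\sum_i\big([f_i]-[g_i]\big)+[h],
\end{equation}
where the $(f_i,g_i)$ are $k$-pairs and $h$ takes values in a Hilbert space.
\end{definition}

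All the terms of \eqref{e:dec} are nonnegative, hence bounded above by $K$.

\begin{proposition}\label{p:emb}
Let $E$ be a $k$-block embedding, let $z\colon X\to\HH$, and set $K=[z]-[T_E\circ z]$.
\begin{enumerate}
\item If $v(p)\in V(z(p))$ for every $p\in X$, then $\mass_k(K)\leq\Var v$.
\item If $z$ takes values in the unit ball, then $\mass_k(K)\leq\min\{w(E),2\dim\GG\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): Let $L$ be the linear part of $U$ and set $h=(\Id-L^*L)^{1/2}(z,Rv)$. By \eqref{e:refl}, $[z]+[Rv]=[T_E\circ z]+[v]+[h]$. This is \eqref{e:dec} with $f_i=v_i$ and $g_i=R_{B_i}v_i$.

(ii): The bound $w(E)$ follows from (i), since $\Var v\leq\|v-v_0\|^2$ for every $v_0\in\GG$. For the other bound, set $k_i=\dim\GG_i$ and $\kappa_i=[f_i]-[g_i]$, so that $0\leq\kappa_i\leq4$. The integral operator on $L^2(X)$ with kernel
\[
\Gamma(p,q)=\scal{f_i^\circ(p)}{f_i^\circ(q)}-\scal{g_i^\circ(p)}{g_i^\circ(q)}
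\]
has at most $k_i$ positive and $k_i$ negative eigenvalues. Since $\Gamma$ is obtained by centering $-\kappa_i/2$ in each variable, its Hilbert--Schmidt norm is at most $2$. Its spectral decomposition therefore yields $\Gamma(p,q)=\scal{f(p)}{f(q)}-\scal{g(p)}{g(q)}$, with $f,g\colon X\to\RR^{k_i}$ and $\|f\|^2\leq2\sqrt{k_i}$. We have $[f]-[g]=\kappa_i$, so $(f,g)$ may replace $(f_i,g_i)$. Summing over $i$ gives the claim.
\end{proof}

We now apply the Douglas--Rachford algorithm \cite{Lion79} to the operators $A$ and $(x,y)\mapsto\{x-z\}\times By$. Let $v_0\in\GG$ and let $(\lambda_j)_{j\geq0}$ be a sequence in $\left]0,2\right]$, both independent of $z$. The iteration reads
\begin{equation}\label{e:dr}
\begin{array}{l}
\text{for }j=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
b_j=J_Bv_j\\
(x_j,a_j)=J_A(z,2b_j-v_j)\\
v_{j+1}=v_j+\lambda_j(a_j-b_j).
\end{array}\right.
\end{array}
\end{equation}
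Its averaged output after $m$ iterations is $\bar x_m(z)=\sum_{j<m}\lambda_jx_j/\sum_{j<m}\lambda_j$. Blockwise step sizes and renormings are absorbed in the choice of $E$. The averaging argument below has a counterpart for quantum query algorithms in \cite{Belo23}.

\begin{proposition}\label{p:dr}
Let $E$ be a $k$-block embedding, let $z$ map $X$ to the unit ball, and set $F=2\bar x_m\circ z-z$. Then $\mass_k([z]-[F])\leq m$.
\end{proposition}

\begin{proof}
We regard the iterates as functions on $X$. Set $\alpha_j=\lambda_j/2$, $a=\sum_{j<m}\alpha_j$, and $(F_j,u_j)=U(z,Rv_j)$. Then $F=\sum_{j<m}\alpha_jF_j/a$ and $v_{j+1}=(1-\alpha_j)v_j+\alpha_ju_j$. Hence
\[
[v_{j+1}]=(1-\alpha_j)[v_j]+\alpha_j[u_j]-\alpha_j(1-\alpha_j)[u_j-v_j].
\]
Treating $U$ as in the preceding proof, we find maps $h_j$ such that
\begin{equation}\label{e:step}
[v_{j+1}]-[v_j]=\alpha_j\Big([z]-[F_j]-\big([v_j]-[Rv_j]\big)-[h_j]\Big).
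\end{equation}
Since $[v_0]=0$, summation gives
\[
[z]-[F]=\sum_{j<m}\frac{\alpha_j}{a}\big([v_j]-[Rv_j]\big)
+\sum_{j<m}\frac{\alpha_j}{a}\big([h_j]+[F_j-F]\big)+\frac{[v_m]}{a}.
\]
This is a decomposition \eqref{e:dec} whose maps $f_i$ are the blocks of the maps $\sqrt{\alpha_j/a}\,v_j$. By \eqref{e:step}, $\Var v_j\leq a\Var z\leq m$ for every $j<m$, which proves the claim.
\end{proof}

\section{Two constructions}\label{s:3}

\subsection{Preview}

The results of this section will show that our lower bounds are sharp at both ends of the range of $k$. The first one combines the trivial nonnegative factorization of a matrix with the lurking isometry argument of interpolation theory \cite{Agle02}. Its qualitative content follows from \cite{Gouj26,Mura26}; what we need is the bound on the spread. The second one packs several coordinates into one real number, following the idea of Kolmogorov's superposition theorem \cite{Kolm57}.

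\subsection{Scalar blocks}

\begin{proposition}\label{p:up}
Let $M$ be maximally monotone on $\RR^n$ and let $\varepsilon\in\left]0,1/2\right[$. There is a $1$-block embedding $E$ such that $\err(E,M)\leq\varepsilon$, $\dim\GG\leq(1+3/\varepsilon)^n$, and $w(E)\leq9(1+3/\varepsilon)^n$.
\end{proposition}

\begin{proof}
Set $T=R_M$ and $\delta=2\varepsilon/3$. Let $X$ be a $\delta$-net of the unit ball with $N\leq(1+3/\varepsilon)^n$ points, and set $K(p,q)=\|p-q\|^2-\|Tp-Tq\|^2\in[0,4]$. Let $R$ be the coordinatewise absolute value on $\GG=\RR^X$. For $p\in X$, define $v_p\in\GG$ by $v_p(p)=1/2$ and $v_p(s)=-K(s,p)/4$ for $s\neq p$. Then $\|v_p\|^2\leq N$ and
\[
\|v_p-v_q\|^2-\|Rv_p-Rv_q\|^2=K(p,q).
\]
Thus $(p,Rv_p)\mapsto(Tp,v_p)$ preserves distances, and it extends to an affine isometry $\widetilde U$ of $\RR^n\oplus\GG$.

Set $\gamma=\delta^2/N$ and $U(z,u)=\widetilde U(z,(1-\gamma)u)$. By the contraction principle, \eqref{e:refl} has a unique solution $v(z)$, and we obtain an embedding $E$. Comparing two solutions gives $\gamma\|v(z)-v(z')\|^2\leq\|z-z'\|^2$. For $p\in X$, convexity yields
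\[
\|T_Ep-Tp\|^2+\|v(p)-v_p\|^2=\|(1-\gamma)Rv(p)-Rv_p\|^2\leq(1-\gamma)\|v(p)-v_p\|^2+\gamma N.
\]
Hence $\|T_Ep-Tp\|\leq\delta$ and $\|v(p)-v_p\|\leq\sqrt N$. If $\|z-p\|\leq\delta$, it follows that $\|T_Ez-Tz\|\leq3\delta=2\varepsilon$ and $\|v(z)\|\leq3\sqrt N$.
\end{proof}

\subsection{Blocks of proportional dimension}

\begin{lemma}\label{l:pack}
Let $j\geq1$. There is a finite family of Lipschitzian maps $\varphi_s\colon\RR^j\to\RR$ and $\psi_s\colon\RR\to\RR^j$ such that, for every $x\in\RR^j$, the average over $s$ of $\|\psi_s(\varphi_s(x))-x\|^2$ is at most $\|x\|^2/4$.
\end{lemma}

\begin{proof}
Take $\delta>0$ and an integer $q$ such that $4j\delta^2+162(j+1)/q\leq1/4$. Let $s=(s_0,\ldots,s_j)$ range over $\{0,1/q,\ldots,(q-1)/q\}^{j+1}$. The \emph{level} of $x\neq0$ is $l=\lfloor\log_2\|x\|+s_0\rfloor$, so that $2^{l-1}\leq\|x\|\leq2^{l+1}$. Call $x$ \emph{regular} if the $j+1$ numbers $\log_2\|x\|+s_0$ and $x_i/(\delta2^l)+s_i$ are at distance at least $1/q$ from $\mathbb Z$. A given $x$ is irregular for a proportion at most $2(j+1)/q$ of the indices $s$.

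Fix $s$ and group the regular points into cells according to the integer parts of these $j+1$ numbers. The cell of $x$ has diameter at most $2\delta\sqrt j\|x\|$. The number of cells of any one level is bounded by some integer $m$. Moreover, there is $b>0$ such that $\|x-x'\|\geq b\max\{\|x\|,\|x'\|\}$ whenever $x$ and $x'$ lie in different cells. Indeed, either their norms differ by a factor at least $2^{2/q}$, or they have the same level $l$ and one of their coordinates differs by at least $2\delta2^l/q$.

Give the cells of level $l$ distinct labels among the nodes $2^l(1+i/m)$, where $0\leq i<m$. The map sending a regular point $x$ to its label is Lipschitzian and its value lies in $[0,4\|x\|]$. Extend it to a Lipschitzian function on $\RR^j$ and truncate it to $[0,4\|x\|]$; this defines $\varphi_s$. Let $\psi_s$ send each label to a point of its cell, vanish at the unused nodes and on $\left]-\infty,0\right]$, and be affine between consecutive nodes. Then $\psi_s$ is $6m$-Lipschitzian and $\|\psi_s(t)\|\leq2|t|$. Consequently, $\|\psi_s(\varphi_s(x))-x\|$ is at most $2\delta\sqrt j\|x\|$ if $x$ is regular, and at most $9\|x\|$ in all cases. Averaging the squares completes the proof.
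\end{proof}

\begin{proposition}\label{p:prop}
For every integer $j\geq1$ there is $\varepsilon_j<1/2$ with the following property. If $k\geq\max\{j,n/j\}$, then every maximally monotone operator $M$ on $\RR^n$ has a $k$-block embedding with error at most $\varepsilon_j$ and spread at most $2$.
\end{proposition}

\begin{proof}
Let the family of Lemma~\ref{l:pack} have $S$ members and a common Lipschitz constant $L\geq1$. View $\RR^n$ as a subspace of $\RR^{jk}$ and set $T=R_M\circ\proj_{\RR^n}-R_M0$. Let $\Phi_s\colon(\RR^j)^k\to\RR^k$ and $\Psi_s\colon\RR^k\to(\RR^j)^k$ apply $\varphi_s$ and $\psi_s$ to each factor. Then $\EE_s\|\Psi_s\Phi_sz-z\|\leq\|z\|/2$. Let $P_1,\ldots,P_j$ be the projections of $\RR^{jk}=(\RR^k)^j$ onto its factors, and set $\nu=1/\sqrt{Sj}$.

We build a network of depth $2$. First map $z$ isometrically to $Sj$ copies of $\nu z$, indexed by the pairs $(s,i)$. To copy $(s,i)$, apply successively
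\[
x\mapsto(\nu/L)\,\Phi_s(x/\nu)\qquad\text{and}\qquad y\mapsto(\nu/L^2)\,P_iT\Psi_s(Ly/\nu).
\]
Both maps are nonexpansive. The first consists of blocks of dimension $j$ (pad their outputs with zeros) and the second is one block of dimension $k$. Finally, sum over $s$, divide by $\sqrt S$, project onto $\RR^n$, and add $R_M0$. The output is
\[
R_M0+\lambda\,\EE_sT\Psi_s\Phi_sz,\quad\text{where }\lambda=1/(L^2\sqrt j).
\]
For $\|z\|\leq1$, it is within $\lambda/2+(1-\lambda)$ of $R_Mz$. By Example~\ref{ex:net}, we may take $\varepsilon_j=1/2-\lambda/4$.
\end{proof}

\section{An approximate Dirichlet form}\label{s:4}

\subsection{Preview}

A sample of $e^{\beta n}$ random vertices of the cube, with $\beta$ small, contains no two strongly correlated points. We show that functions with values in a space of low dimension cannot detect this. For each such function, there is a coupling of the sample with itself under which the function behaves as it would on a strongly correlated pair.

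In this section, $\omega^1,\ldots,\omega^N$ are points of $\Omega$ and $X=\{1,\ldots,N\}$. We denote by $\Pi$ the set of probabilities on $\Omega\times X$ with uniform marginals. We denote by $\mathcal P_{r,D}$ the unit ball, for the $L^2(\sigma)$ norm, of the space of polynomial maps $\Omega\to\RR^r$ of degree at most $D$.

\subsection{Sampling}

The next lemma is a polynomial variant of the estimates for projected Wasserstein distances in \cite{Nile22}.

\begin{lemma}\label{l:samp}
Let $\beta>0$ and take $\gamma\in\left]0,1\right[$ such that $(\max\{144,e/\gamma\})^\gamma\leq e^{\beta/10}$. Let $N=\lceil e^{\beta n}\rceil$ and draw $\omega^1,\ldots,\omega^N$ independently from $\sigma$. With probability tending to $1$ as $n\to+\infty$, all integers $r,D\geq1$ with $rD\leq\gamma n$ satisfy
\begin{equation}\label{e:W}
(\forall G\in\mathcal P_{r,D})(\exists\,\pi\in\Pi)\quad
\big(\EE_{(\omega,p)\sim\pi}\|G(\omega)-G(\omega^p)\|^2\big)^{1/2}\leq6\cdot2^{-D}.
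\end{equation}
\end{lemma}

\begin{proof}
Fix $r$ and $D$. Set $\tau=2^{-D}$, $\nu=144^{-D}$, and $d=\sum_{j\leq D}\binom nj\leq(e/\gamma)^{\gamma n}$. Using a $\tau$-net, partition the ball of radius $12^D$ in $\RR^r$ into $J\leq72^{rD}$ cells of diameter at most $2\tau$. By the choice of $\gamma$,
\begin{equation}\label{e:sizes}
\max\{d,J,1/\nu\}\leq N^{1/10}.
\end{equation}

First fix $G=(G_1,\ldots,G_r)\in\mathcal P_{r,D}$. By the Cauchy--Schwarz inequality, $\|G(\omega)\|\leq\sqrt d$ for every $\omega$. By \eqref{e:bonami},
\[
\EE_\sigma\|G(\omega)\|^4\leq\Big(\sum_j\|G_j\|_4^2\Big)^2\leq9^D.
\]
By Markov's inequality, $G$ falls outside the cells with $\sigma$-probability at most $\nu$. Hoeffding's inequality shows that, except with probability $2^Je^{-2N\nu^2}+e^{-2N/d^4}$, the sample has two properties:
\begin{itemize}
\item For every union $F$ of cells, the proportion of the indices $p$ such that $G(\omega^p)\in F$ is at least $\sigma(G\in F)-\nu$.
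\item $\EE_p\|G(\omega^p)\|^4\leq9^D+1\leq2\cdot9^D$.
\end{itemize}
Match as much mass as possible within each cell. By the first property, this yields $\pi\in\Pi$ under which $G(\omega)$ and $G(\omega^p)$ lie in a common cell with probability at least $1-2\nu$. By the second, $\EE_\pi\|G(\omega)-G(\omega^p)\|^4\leq24\cdot9^D$. Therefore
\[
\EE_\pi\|G(\omega)-G(\omega^p)\|^2\leq4\tau^2+\sqrt{48\,\nu\,9^D}\leq16\tau^2.
\]

Apply this to every element of a $(\tau/\sqrt d)$-net of $\mathcal P_{r,D}$. Each $G\in\mathcal P_{r,D}$ is uniformly within $\tau$ of an element of the net, and \eqref{e:W} follows. The net has at most $(1+2\sqrt d/\tau)^{rd}\leq\exp(3n^2N^{1/10})$ elements, and there are at most $n^2$ pairs $(r,D)$. In view of \eqref{e:sizes}, the total probability of failure is at most
\[
n^2\exp(3n^2N^{1/10})\big(\exp(N^{1/10}-2N^{4/5})+\exp(-2N^{3/5})\big),
\]
which tends to $0$.
\end{proof}

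\subsection{The contraction inequality}

Let $f$ map $X$ to a Hilbert space. Its empirical Fourier coefficients are $\widehat f(S)=\EE_p\,\chi_S(\omega^p)f(p)$. Given $D\geq1$ and $\rho\in\left[1/2,1\right[$, define
\begin{equation}\label{e:Q}
Q(f)=\Var f-\sum_{|S|\leq D}\rho^{|S|}\big\|\widehat{f^\circ}(S)\big\|^2.
\end{equation}
We can write $Q(f)=\sum_{p,q}e_{pq}\scal{f(p)}{f(q)}$ for a symmetric matrix $(e_{pq})$ with zero row sums. Hence $Q(f)=-\frac12\sum_{p,q}e_{pq}[f](p,q)$ is a linear function of the kernel $[f]$.

\begin{proposition}\label{p:dir}
Suppose that \eqref{e:W} holds with $r=2k$, and set $\theta=124\rho^D$.
\begin{enumerate}
\item Every $k$-pair $(f,g)$ satisfies $Q(g)\leq Q(f)+\theta\Var f$.
\item Every Hilbert space-valued map $h$ satisfies $-\theta\Var h\leq Q(h)\leq\Var h$.
\item If $\Var z\leq1$, then $Q(F)\leq Q(z)+\theta+\theta\mass_k([z]-[F])$ for every $F$.
\end{enumerate}
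\end{proposition}

\begin{proof}
(i): We may assume that $f$ and $g$ have mean zero. Set $u=(f,g)$ and $\tau=2^{-D}$, and note that $\|u\|^2\leq2\Var f$. For $\pi\in\Pi$, set $u_\pi(\omega)=\EE_\pi[u(p)\mid\omega]$. Let $c(\pi)$ be the array of the Fourier coefficients of $u_\pi$ of degree at most $D$, and let $\widehat u=(\widehat u(S))_{|S|\leq D}$. We claim that some $\pi\in\Pi$ satisfies
\begin{equation}\label{e:match}
\|\widehat u-c(\pi)\|\leq6\tau\|u\|.
\end{equation}
Otherwise, since $c(\Pi)$ is compact and convex, there would be an array $(G_S)_{|S|\leq D}$ of norm $1$ whose scalar product with $\widehat u-c(\pi)$ exceeds $6\tau\|u\|$ for every $\pi\in\Pi$. With $G=\sum_SG_S\chi_S\in\mathcal P_{2k,D}$, this scalar product equals $\EE_\pi\scal{G(\omega^p)-G(\omega)}{u(p)}$. This contradicts \eqref{e:W}.

Fix $\pi$ as in \eqref{e:match} and write $u_\pi=(f_\pi,g_\pi)$, with $f_\pi=\sum_Sa_S\chi_S$. Let $(\omega,\omega')$ be a $\rho$-correlated pair in $\Omega$: the pairs $(\omega_j,\omega_j')$ are independent, with uniform marginals and $\EE\,\omega_j\omega_j'=\rho$. Given this pair, draw $p$ from $\pi(\cdot\mid\omega)$ and, independently, $p'$ from $\pi(\cdot\mid\omega')$. Both $p$ and $p'$ are uniform on $X$, so that
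\[
\tfrac12\EE[f](p,p')=\|f\|^2-\EE\scal{f_\pi(\omega)}{f_\pi(\omega')}=\|f\|^2-\sum_S\rho^{|S|}\|a_S\|^2.
\]
Let us compare this expression with \eqref{e:Q}. By Jensen's inequality, $\sum_S\|a_S\|^2\leq\|u\|^2$, so the terms with $|S|>D$ contribute at most $\rho^D\|u\|^2$. By \eqref{e:match}, the sums over $|S|\leq D$ differ by at most $6\tau(2+6\tau)\|u\|^2\leq30\rho^D\|u\|^2$. Thus
\[
\big|Q(f)-\tfrac12\EE[f](p,p')\big|\leq31\rho^D\|u\|^2\leq62\rho^D\Var f.
\]
The same bound holds for $|Q(g)-\frac12\EE[g](p,p')|$, with the same pair $(p,p')$. Since $[g]\leq[f]$, the assertion follows.

(ii): The upper bound is clear. For the lower bound, apply (i) with $g=0$ to each coordinate of $h$ in an orthonormal basis, and sum.

(iii): Take a decomposition \eqref{e:dec} of $[z]-[F]$ with $\sum_i\Var f_i<+\infty$. By linearity, $Q(z)-Q(F)=\sum_i(Q(f_i)-Q(g_i))+Q(h)$. Since $\Var h\leq\Var z\leq1$, we conclude by (i) and (ii).
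\end{proof}

\section{Operators that resist splitting}\label{s:5}

\subsection{The polytope}

We keep a random half of the sample as the vertices of a polytope. The reflection with respect to this polytope fixes the points that were kept and nearly reverses the others. The parameter $\alpha$ below is needed only in Remark~\ref{r:smooth}.

\begin{theorem}\label{t:core}
Let $\varepsilon\in\left]0,1/2\right[$ and $\alpha\in\left]0,1\right]$. There is $c>0$ such that, for every $n\geq1$, there exist a polytope $C\subset\RR^n$ containing $0$ and a finite family $z\colon X\to\RR^n$ of unit vectors with the following property. For every integer $k\in[1,cn]$ and every $F\colon X\to\RR^n$,
\[
\Var(F-\alpha R_C\circ z)\leq(2\alpha\varepsilon)^2
\quad\Rightarrow\quad
\mass_k([z]-[F])\geq2e^{cn/k}.
\]
\end{theorem}

\begin{proof}
Set $a=\alpha^2(1-2\varepsilon)^2/2$ and choose $\eta\in\left]0,1/2\right]$ so small that
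\[
b=\sqrt{1-\eta}-2\sqrt{1+\eta}\,(\varepsilon+\sqrt\eta)>0
\quad\text{and}\quad\alpha^2b^2-5\eta\geq a.
\]
Set $\rho=1-\eta$ and $\beta=\eta^2/20$, and take $\gamma$ and $N$ as in Lemma~\ref{l:samp}. The assertion is void when $n<1/c$, so we may assume that $n$ is large.

Draw the sample and set $z(p)=\omega^p/\sqrt n$. By Hoeffding's inequality, the property
\begin{equation}\label{e:orth}
p\neq q\quad\Rightarrow\quad\scal{z(p)}{z(q)}\leq\eta/2
\end{equation}
fails with probability at most $N^2e^{-n\eta^2/8}$, which tends to $0$. Fix a sample that satisfies both \eqref{e:orth} and the conclusion of Lemma~\ref{l:samp}.

Next, let $(s_p)_{p\in X}$ be independent uniform signs and set $\zeta(p)=s_pz(p)$. For every $S$, we have $\widehat{\zeta^\circ}(S)=\EE_p\,s_p\big(\chi_S(\omega^p)-\EE_q\chi_S(\omega^q)\big)z(p)$. The expectations of $\|\EE\zeta\|^2$ and $\|\widehat{\zeta^\circ}(S)\|^2$ over the signs are therefore at most $1/N$. There are at most $N^{1/10}$ sets $S$ with $|S|\leq\gamma n$. We can thus fix the signs so that
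\begin{equation}\label{e:signs}
\|\EE\zeta\|^2+\sum_{|S|\leq\gamma n}\|\widehat{\zeta^\circ}(S)\|^2\leq\eta.
\end{equation}

Let $C$ be the convex hull of $0$ and the points $z(p)$ with $s_p=1$. If $s_p=1$, then $R_Cz(p)=\zeta(p)$. If $s_p=-1$ and $x=\proj_Cz(p)$, then $0\in C$ and \eqref{e:orth} give $\|x\|^2\leq\scal{x}{z(p)}\leq\eta$. In both cases,
\begin{equation}\label{e:close}
\|R_Cz(p)-\zeta(p)\|\leq2\sqrt\eta.
\end{equation}

Now let $1\leq k\leq cn$, set $D=\lfloor\gamma n/(2k)\rfloor$, and take $Q$ and $\theta$ as in Proposition~\ref{p:dir}. If $c\leq\gamma/2$, then $D\geq\max\{1,\gamma n/(4k)\}$ and $\theta\leq124\exp(-\eta\gamma n/(4k))$. Since $n/k\geq1/c$, we can choose $c$, depending only on $\varepsilon$ and $\alpha$, so that
\begin{equation}\label{e:theta}
\theta\leq\eta\quad\text{and}\quad a/\theta\geq2e^{cn/k}.
\end{equation}

We first show that $Q(z)$ is small. Set $m_j=\EE_p\,\omega_j^p$. By \eqref{e:orth}, $n^{-1}\sum_jm_j^2=\|\EE z\|^2\leq1/N+\eta/2\leq\eta$. The $j$th coordinate of $\widehat{z^\circ}(\{j\})$ is $(1-m_j^2)/\sqrt n$. Hence
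\begin{equation}\label{e:Qz}
Q(z)\leq1-\frac\rho n\sum_{j=1}^n(1-m_j^2)^2\leq1-(1-\eta)(1-2\eta)\leq3\eta.
\end{equation}

Finally, let $F$ satisfy the hypothesis. We may assume that $\mass_k([z]-[F])$ is finite, and then $\Var F\leq\Var z\leq1$. By Proposition~\ref{p:dir}(ii), $(Q+\theta\Var)^{1/2}$ is a seminorm dominated by $((1+\eta)\Var)^{1/2}$. Its value at $\zeta$ is at least $\sqrt{1-\eta}$ by \eqref{e:signs}. By \eqref{e:close}, $\Var(F-\alpha\zeta)^{1/2}\leq2\alpha(\varepsilon+\sqrt\eta)$. The triangle inequality therefore gives $Q(F)+\theta\geq\alpha^2b^2$. Proposition~\ref{p:dir}(iii) and \eqref{e:Qz} now yield
\[
\theta\mass_k([z]-[F])\geq\alpha^2b^2-2\theta-3\eta\geq a,
\]
and we conclude by \eqref{e:theta}.
\end{proof}

\subsection{Embeddings, iterations, and networks}

Our main result is now at hand.

\begin{theorem}\label{t:main}
Let $\varepsilon\in\left]0,1/2\right[$. There is $c>0$ such that, for every $n\geq1$, some polytope $C\subset\RR^n$ has the following properties for every integer $k\in[1,cn]$.
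\begin{enumerate}
\item Every $k$-block embedding $E$ with $\err(E,N_C)\leq\varepsilon$ satisfies $w(E)\geq e^{cn/k}$ and $\dim\GG\geq e^{cn/k}$.
\item Run \eqref{e:dr} on an arbitrary $k$-block embedding. If $\|\bar x_m(z)-\proj_Cz\|\leq\varepsilon$ for every $z$ in the unit ball, then $m\geq e^{cn/k}$.
\item Let $T$ be a $k$-block network of depth $L$ and of any width. If $(\Id+T)/2$ is within $\varepsilon$ of $\proj_C$ on the unit ball, then $L\geq e^{cn/k}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{t:core} with $\alpha=1$. For (i), take $F=T_E\circ z$ and use Proposition~\ref{p:emb}(ii). For (ii), take $F=2\bar x_m\circ z-z$ and use Proposition~\ref{p:dr}. Item (iii) follows from (i) and Example~\ref{ex:net}.
\end{proof}

\begin{corollary}\label{c:sharp}
Let $W(n,k,\varepsilon)$ be the supremum, over the maximally monotone operators $M$ on $\RR^n$, of the infimum of $w(E)$ over the $k$-block embeddings $E$ with $\err(E,M)\leq\varepsilon$.
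\begin{enumerate}
\item If $\varepsilon\geq1/2$, then $W(n,k,\varepsilon)=0$.
\item If $k$ and $\varepsilon\in\left]0,1/2\right[$ are fixed, then $W(n,k,\varepsilon)=e^{\Theta(n)}$.
\item Let $(k_n)$ be a sequence of positive integers. Then $\limsup W(n,k_n,\varepsilon)<+\infty$ for some $\varepsilon\in\left]0,1/2\right[$ if and only if $\liminf k_n/n>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $\GG=\{0\}$ and let $U$ be the constant $R_M0$. The lower bounds in (ii) and (iii) come from Theorem~\ref{t:main}(i). The upper bounds come from Propositions~\ref{p:up} and~\ref{p:prop}, respectively.
\end{proof}

\subsection{Infinite-dimensional spaces}

\begin{theorem}\label{t:inf}
There is a nonempty closed convex set $C\subset\ell^2$ such that, for every $k\geq1$ and every $k$-block embedding $E$ on $\ell^2$:
\begin{enumerate}
\item $w(E)<+\infty$ implies $\err(E,N_C)\geq1/2$.
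\item $J_E\neq\proj_C$, whether or not $w(E)$ is finite.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $0<\varepsilon_m\uparrow1/2$, and let $c_m$ and $C_{m,n}\subset\RR^n$ be given by Theorem~\ref{t:core} for $\varepsilon_m$ and $\alpha=1$. Identify $\ell^2$ with the Hilbert sum of one copy of $\RR^n$ for each triple of integers $(m,n,l)$ with $m,n\geq1$ and $l\geq0$. Let $C$ consist of the vectors whose component $(m,n,l)$ lies in $2^{-l}C_{m,n}$ for every triple. Since these polytopes contain $0$, $\proj_C$ acts componentwise.

Fix a triple, let $P$ be the projector onto the corresponding summand, and let $z$ be the family of Theorem~\ref{t:core} in that summand. Given $z_0\in\ker P$ and points $v(p)\in V(z_0+2^{-l}z(p))$, set $F=2^lPT_E(z_0+2^{-l}z)$. Apply Proposition~\ref{p:emb}(i), multiply the decomposition by $4^l$, and move the contribution of $(\Id-P)T_E$ into the term $[h]$. We obtain
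\begin{equation}\label{e:loc}
\mass_k([z]-[F])\leq4^l\Var v.
\end{equation}

(i): Suppose that $\err(E,N_C)\leq\varepsilon_m$ for some $m$. Take $z_0=0$ and $l=0$. Then \eqref{e:loc} and Theorem~\ref{t:core} give $w(E)\geq e^{c_mn/k}$ for all large $n$. Hence $w(E)=+\infty$.

(ii): Suppose that $J_E=\proj_C$. For $j\geq1$, let $Z_j$ be the set of the points $x\in\ell^2$ such that $V(x)$ meets the closed ball of radius $j$. These sets cover $\ell^2$. Let us show that they are closed. Let $x_i\in Z_j$ converge to $x$, and take $v_i\in V(x_i)$ with $\|v_i\|\leq j$. Let $\Theta v$ be the second component of $U(x,Rv)$. Then $\Theta$ is nonexpansive, its fixed point set is $V(x)$, and $\|v_i-\Theta v_i\|\leq\|x_i-x\|\to0$. By the demiclosedness principle \cite[Theorem~4.27]{Baus17}, every weak cluster point of $(v_i)$ is a fixed point of $\Theta$. Hence $x\in Z_j$.

By Baire's theorem, some $Z_j$ contains a closed ball of radius $2^{-l}$, whose center $z_0$ may be taken to be finitely supported. For all large $n$, the component $(1,n,l)$ of $z_0$ vanishes. Then \eqref{e:loc} and Theorem~\ref{t:core} give $4^lj^2\geq e^{c_1n/k}$, which is impossible as $n\to+\infty$.
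\end{proof}

\section{The semidefinite cone}\label{s:6}

\subsection{Preview}

The polytopes of Section~\ref{s:5} have exponentially many vertices. We now consider an operator whose resolvent is obtained from a single eigenvalue decomposition. The test matrices and the use of hypercontractivity in degree $2$ come from Fawzi \cite{Fawz21} and from Song and Parrilo \cite{Song21}, who bound the number of linear or small semidefinite blocks. An interpolation argument allows us to treat arbitrary monotone blocks in any number.

\subsection{Lower bound}

\begin{theorem}\label{t:psd}
Let $\HH$ be the space of symmetric $n\times n$ matrices with the Frobenius norm, and let $C$ be its positive semidefinite cone. Suppose that $1/n\leq\varepsilon\leq1/(38^2k)$. Then every $k$-block embedding $E$ with $\err(E,N_C)\leq\varepsilon$ satisfies
\[
w(E)\geq16\varepsilon\exp\Big(\frac{1}{38\sqrt{k\varepsilon}}\Big).
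\]
The same bound holds for the number of iterations and for the depth, in the sense of Theorem~\ref{t:main}(ii)--(iii).
\end{theorem}

\begin{proof}
For $u\in\Omega$, set $Z_u=uu^\top/n$, which has norm $1$. Let $X$ be the disjoint union of two copies of $\Omega$. Let $z$ equal $Z_u$ on the first copy and $-Z_u$ on the second, so that $R_C\circ z$ equals $Z_u$ on both. Let $F$ be uniformly within $2\varepsilon$ of $R_C\circ z$. By Propositions~\ref{p:emb} and~\ref{p:dr} and Example~\ref{ex:net}, it suffices to bound $W=\sum_i\Var f_i$ from below in any decomposition \eqref{e:dec} of $K=[z]-[F]$.

Set $\kappa_i=[f_i]-[g_i]$. We restrict all kernels to the pairs $(u,v)$ with $u$ in the first copy and $v$ in the second, and integrate against $\sigma\otimes\sigma$. Since $\|Z_u-Z_v\|\leq\sqrt2$, we have $K(u,v)\leq4\scal uv^2/n^2+12\varepsilon$. Thus
\begin{equation}\label{e:mean}
\sum_i\EE\kappa_i+\EE[h]=\EE K\leq4/n+12\varepsilon\leq16\varepsilon.
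\end{equation}

Define $\ell(\kappa)=\sum_{|S|=2}\EE\,\kappa(u,v)\chi_S(u)\chi_S(v)$. This functional annihilates the functions of one variable. It sends $\scal{a(u)}{b(v)}$ to the scalar product of the degree $2$ parts of $a$ and $b$. The degree $2$ part of $u\mapsto Z_u$ has squared norm $1-1/n$. On each copy, the degree $2$ part of $F$ is within $2\varepsilon$ of it, so these two parts of $F$ have a nonnegative scalar product. Since $K(u,v)=\|Z_u+Z_v\|^2-\|F(u)-F(v)\|^2$, we get $\ell(K)\geq2-2/n$. On the other hand, $\ell([h])$ is at most the sum of the variances of $h$ on the two copies, which is at most $\EE[h]\leq16\varepsilon$. Therefore
\begin{equation}\label{e:one}
\sum_i\ell(\kappa_i)\geq2-18\varepsilon\geq1.
\end{equation}

Let $\beta_i$ be the kernel obtained by centering $\kappa_i$ in each variable. Then $\ell(\beta_i)=\ell(\kappa_i)$ and, since $\kappa_i\geq0$, $\|\beta_i\|_1\leq4\EE\kappa_i$. If a tilde denotes centering on each copy separately, then
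\[
\beta_i(u,v)=2\scal{\tilde g_i(u)}{\tilde g_i(v)}-2\scal{\tilde f_i(u)}{\tilde f_i(v)}.
\]
Hence $\beta_i$ has rank at most $2k$ and $\|\beta_i\|_2\leq2\Var g_i+2\Var f_i\leq4\Var f_i$. With \eqref{e:mean}, this gives
\begin{equation}\label{e:norms}
\sum_i\|\beta_i\|_1\leq64\varepsilon\quad\text{and}\quad\sum_i\|\beta_i\|_2\leq4W.
\end{equation}

Set $t=38\sqrt{k\varepsilon}\leq1$ and $s=2/(2-t)$, so that $t/2\leq s-1\leq1$. By Auerbach's lemma, the span of the functions $\beta_i(\cdot,v)$ in $L^s(\sigma)$ has a basis of unit vectors $a_j$ whose coordinate functionals have norm $1$. Thus $\beta_i(u,v)=\sum_ja_j(u)b_j(v)$, with at most $2k$ terms and $\|b_j\|_s\leq\|\beta_i\|_s$. By \eqref{e:hyper}, the degree $2$ part of a function $a$ has norm at most $\|a\|_s/(s-1)$. Consequently,
\[
\ell(\beta_i)\leq\frac{2k}{(s-1)^2}\|\beta_i\|_s\leq\frac{8k}{t^2}\|\beta_i\|_1^{1-t}\|\beta_i\|_2^t.
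\]
Summing over $i$ and using \eqref{e:one}, \eqref{e:norms}, and H\"older's inequality, we arrive at
\[
1\leq\frac{8k}{t^2}(64\varepsilon)^{1-t}(4W)^t=\frac{512}{38^2}\Big(\frac{W}{16\varepsilon}\Big)^t.
\]
Since $38^2/512>e$, it follows that $W\geq16\varepsilon e^{1/t}$.
\end{proof}

\section{Extensions and limitations}\label{s:7}

\begin{remark}\label{r:smooth}
Smoothness and strong convexity do not remove the obstruction. Let $\alpha\in\left]0,1\right[$, take $C$ as in Theorem~\ref{t:core}, and define $M$ by $R_M=\alpha R_C$. Then $J_M=(1-\alpha)\Id/2+\alpha\proj_C$ is a convex combination of proximity operators, so $M$ is the subdifferential of a convex function. Since $R_M$ is $\alpha$-Lipschitzian, $M$ is $\mu$-strongly monotone and $1/\mu$-Lipschitzian, where $\mu=(1-\alpha)/(1+\alpha)$. The error $\alpha/2$ is achieved with no block. By Theorem~\ref{t:core}, all the bounds of Theorem~\ref{t:main} hold at the error $\alpha\varepsilon$. Here the condition number $1/\mu^2$ can be as close to $1$ as desired.
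\end{remark}

\begin{remark}
The averaging in Theorem~\ref{t:main}(ii) can be dispensed with for iterates that remain accurate. Suppose that $(\lambda_j)_{j\geq0}$ is constant, let $\varepsilon'<\varepsilon$, and let $m_0\geq1$. Suppose that $\|x_j-\proj_Cz\|\leq\varepsilon'$ for all $j\geq m_0$ and all $z$ in the unit ball. Set $m=\lceil m_0/(\varepsilon-\varepsilon')\rceil$. By Proposition~\ref{p:dr}, $2\bar x_{m_0}-\Id$ is nonexpansive on the unit ball. Hence $F=2\bar x_m\circ z-z$ satisfies $\Var(F-R_C\circ z)^{1/2}\leq2m_0/m+2\varepsilon'\leq2\varepsilon$. Theorem~\ref{t:core} and Proposition~\ref{p:dr} then give $m\geq e^{cn/k}$.
\end{remark}

Three questions are left open. First, when $k$ grows with $n$, there is a gap between the lower bound $e^{cn/k}$ and the upper bound of Proposition~\ref{p:up}. Second, we bound the actual number of iterations only for \eqref{e:dr} and for networks. For half-space methods whose steps depend on $z$, our results show that the distance entering their convergence estimates is exponentially large, but they do not bound the running time. Third, the simplicity of a block is measured here by its dimension. Large blocks that are tractable for other reasons, such as semidefinite cones of unbounded order, are not covered.

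\end{document}
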